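# A SHORT PROOF OF THE LIMIT THEOREMS FOR THE TENSOR MARTINGALE DIFFERENCE DIVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lee, Zhang and Li (2025) proposed a test of mean independence between a linear reduction of a tensor response and a vector predictor. They derived its limits under the null and the alternative, and the almost sure validity of a wild bootstrap. We give a short, self-contained proof of these results. Under the null hypothesis, and given the predictors, the centered responses can be treated as bootstrap multipliers. The null limit and the bootstrap limit are then two cases of one lemma, which rests on the strong law of large numbers and the finite-dimensional Lindeberg theorem. No theory of U-statistics and no infinite-dimensional central limit theorem is used. The proof needs fewer moments than the original statements, and its setup also yields the root-$n$ rate of the dimension reduction estimator.

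**Key words and phrases:** Martingale difference divergence, mean independence, quadratic form, tensor regression, U-centering, wild bootstrap.

## 1. Introduction

Whether a predictor affects the mean of a response is a basic question in regression. The martingale difference divergence of Shao and Zhang (2014) addresses it without a model, and Lee and Shao (2018) gave a matrix version suited to dimension reduction. Lee, Zhang and Li (2025), hereafter LZL, developed both estimation and testing for a tensor response. We take their main result to be Theorem 4, which gives the limits of the test statistic, together with its bootstrap counterpart, Theorem 5.

One approach to such results is through U-statistics. The statistic is written as a U-statistic of order four, its Hoeffding projections are computed, and a limit theorem is applied to the leading term. See Zhang, Yao and Shao (2018), and Lee, Zhang and Shao (2020), on which LZL build. The bootstrap statistic has a different form and receives its own proof. Dehling and Mikosch (1994) give the general theory of multiplier bootstraps for degenerate U-statistics.

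A second approach works with squared norms in a Hilbert space (Dehling, Sharipov and Wendler, 2015). Fernández and Rivera (2022) obtain the limits of kernel statistics and of their wild bootstraps from one theorem on such norms. Closest to our setting, Lee and Zhang (2026) write the U-centered divergence of scalar regression residuals as a squared norm minus a diagonal sum. They allow estimated residuals, but assume errors independent of the covariates, and their bootstrap recomputes the statistic from new responses. The bootstrap of LZL instead perturbs an entrywise product of two U-centered arrays, for which the centering must still be controlled almost surely.

In this article, we obtain the null limit and the bootstrap limit by a single argument. Both statistics are off-diagonal quadratic forms in conditionally independent, centered multipliers. The multipliers are the responses in one case and the bootstrap weights in the other. In both cases the coefficients are close to inner products, entry by entry. One variance inequality then removes the centering error and the tail of the eigenexpansion together. The limit under the alternative follows from the same entrywise bound. We use no result of LZL. We have not seen the supplement containing their proofs, so our comparisons are with the two approaches above.

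Section 2 introduces the notation and treats estimation, Section 3 states the testing results, and Section 4 concludes. Complete proofs are in the Supplementary Material appended below.

## 2. Mean Dimension Reduction

### 2.1. Tensor martingale difference divergence

Let $\mathcal Z_i=(X_i,\mathcal Y_i)$ be independent copies of $\mathcal Z=(X,\mathcal Y)$, where $X\in\mathbb R^p$ and $\mathcal Y\in\mathbb R^{r_1\times\cdots\times r_m}$. A prime on a random variable marks an independent copy. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for Euclidean, Frobenius and Hilbert norms and inner products alike. Our only moment condition on the data is

$$
\mathbb E\{(1+\|X\|)(1+\|\mathcal Y\|^2)\}<\infty. \tag{2.1}
$$

LZL assume that $\mathbb E(\|X\|^2+\|\mathcal Y\|^2)$ and $\mathbb E(\|X-\mathbb EX\|^2\|\mathcal Y-\mathbb E\mathcal Y\|^2)$ are finite, and more than this for the bootstrap. Their conditions imply (2.1), because $\|X\|\le 1+\|\mathbb EX\|+\|X-\mathbb EX\|^2$.

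Fix a mode $k$, and let $Y=\mathcal Y_{(k)}-\mathbb E\mathcal Y_{(k)}$ be the centered mode-$k$ matricization. The mode-$k$ divergence and its estimator are

$$
M=-\mathbb E\big(YY'^{\mathrm T}\|X-X'\|\big),\qquad
\widehat M=-\frac1{n^2}\sum_{h,l}(Y_h-\bar Y)(Y_l-\bar Y)^{\mathrm T}\|X_h-X_l\|.
$$

We also need the doubly centered distance

$$
U(x,x')=\|x-x'\|-\mathbb E\|x-X\|-\mathbb E\|X-x'\|+\mathbb E\|X-X'\|.
$$

The following embedding goes back to Schoenberg (1938). We construct it from half-spaces, as in Lyons (2013).

**Proposition 1.** *Under (2.1), there is a continuous map $\psi$ from $\mathbb R^p$ to a separable Hilbert space such that $\mathbb E\psi(X)=0$, $\mathbb E\{(1+\|\psi(X)\|)^2(1+\|\mathcal Y\|)^2\}<\infty$, and*

$$
\|x-x'\|=\tfrac12\|\psi(x)-\psi(x')\|^2,\qquad U(x,x')=-\langle\psi(x),\psi(x')\rangle. \tag{2.2}
$$

For a Hilbert space element $v$ and a vector or matrix $y=(y_s)$, let $v\otimes y$ be the array $(y_sv)$. Then $\langle v\otimes y,v'\otimes y'\rangle=\langle v,v'\rangle\langle y,y'\rangle$. We abbreviate $\psi(X_i)$ to $\psi_i$.

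### 2.2. Subspace estimation

Let $(\lambda_j,\gamma_j)$ and $(\widehat\lambda_j,\widehat\gamma_j)$ be the eigenvalues and unit eigenvectors of $M$ and $\widehat M$, in decreasing order of the eigenvalues. Choose signs so that $\widehat\gamma_j^{\mathrm T}\gamma_j\ge0$. Put $g_j=\min_{i\ne j}|\lambda_i-\lambda_j|$ and $\kappa=\mathbb E(\|X-X'\|\,\|Y\|^2)$.

**Theorem 1.** *Suppose (2.1) holds and $g_j>0$. For every $n$ and $t\ge1$, with probability at least $1-1/t$,*

$$
\|\widehat\gamma_j-\gamma_j\|\le\frac{23\,t^2\kappa}{g_j\sqrt n}.
$$

LZL take the nonzero eigenvalues to be distinct, so this contains their Theorem 1. It also gives consistency for growing $r_k$ whenever $\kappa/g_j=o(\sqrt n)$. That covers their Theorem 2, provided its moment bounds are read as uniform in $r_k$ and the gaps stay away from zero.

## 3. Testing Mean Independence

Fix $\alpha_k\in\mathbb R^{r_k\times q_k}$ and put $W=\alpha_k^{\mathrm T}Y$. The null hypothesis $\mathbb E(\mathcal Y\times_{(k)}\alpha_k^{\mathrm T}\mid X)=\mathbb E(\mathcal Y\times_{(k)}\alpha_k^{\mathrm T})$ is then

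$$
H_0:\ \mathbb E(W\mid X)=0\quad\text{almost surely}.
$$

Let $n\ge4$. For a symmetric array $(c_{hl})_{h\ne l}$, write $c_{h+}=\sum_{l\ne h}c_{hl}$ and $c_{++}=\sum_hc_{h+}$. Its U-centered version (Székely and Rizzo, 2014) is

$$
\tilde c_{hl}=c_{hl}-\frac{c_{h+}+c_{l+}}{n-2}+\frac{c_{++}}{(n-1)(n-2)}. \tag{3.1}
$$

Let $a_{hl}=\|X_h-X_l\|$ and $b_{hl}=\|W_h-W_l\|^2/2$. Since (3.1) is linear, it commutes with the trace in the definitions of LZL. Their statistic and its bootstrap version are therefore

$$
T_n=\frac1{n-3}\sum_{h\ne l}\tilde a_{hl}\tilde b_{hl},\qquad
T_n^*=\frac1{n-3}\sum_{h\ne l}\tilde a_{hl}\tilde b_{hl}\,\eta_h\eta_l .
$$

Here the $\eta_i$ are i.i.d. with mean zero and variance one, and are independent of the data.

Define $J(\mathcal Z,\mathcal Z')=-U(X,X')\langle W,W'\rangle$ and $K(z)=\mathbb EJ(z,\mathcal Z)$. Let $\nu_1,\nu_2,\ldots$ be the eigenvalues of the integral operator with kernel $J$ under the law of $\mathcal Z$, and let $G_1,G_2,\ldots$ be independent standard normal variables.

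**Theorem 2.** *Suppose (2.1) holds.*

(i) *Under $H_0$,*

$$
T_n\xrightarrow{d}\sum_{j}\nu_j(G_j^2-1).
$$

*The convergence also holds conditionally on almost every sequence $(X_1,X_2,\ldots)$.*

(ii) *Whether or not $H_0$ holds, with $\sigma^2=\operatorname{var}\{K(\mathcal Z)\}$,*

$$
\sqrt n\,\{n^{-1}T_n-\operatorname{trace}(\alpha_k^{\mathrm T}M\alpha_k)\}\xrightarrow{d}\mathrm{Normal}(0,4\sigma^2).
$$

**Theorem 3.** *Suppose (2.1) holds. Whether or not $H_0$ holds, conditionally on almost every sequence $(\mathcal Z_1,\mathcal Z_2,\ldots)$,*

$$
T_n^*\xrightarrow{d}\sum_{j}\nu_j(G_j^2-1).
$$

Three comments are in order. First, Theorems 2 and 3 contain Theorems 4 and 5 of LZL. Their bootstrap theorem assumes $H_0$, a fourth moment of $X$, an eighth moment of $\mathcal Y$, a mixed fourth moment, and a fourth moment of $\eta$. None of these is needed here.

Second, the two limits have one proof because the rows of $\tilde a$ sum to zero. This allows the centering of $b$ to be dropped from $T_n$, so that

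$$
T_n=\frac1{n-3}\sum_{h\ne l}(-\tilde a_{hl})\langle W_h,W_l\rangle. \tag{3.2}
$$

The coefficients depend only on the predictors. Given the predictors, the $W_i$ are independent, and $H_0$ says exactly that they have mean zero. So $W_i$ plays the role in (3.2) that $\eta_i$ plays in $T_n^*$.

Third, the individual tools are familiar. The projection property of U-centering is discussed by Székely and Rizzo (2014) and Zhang (2026). Quadratic forms in regression errors are standard in specification testing (Härdle and Mammen, 1993). Truncating an eigenexpansion is the classical treatment of degenerate kernels (Serfling, 1980, Section 5.5). Checking Lindeberg's condition by the strong law is the usual route to conditional multiplier theorems (van der Vaart and Wellner, 1996, Section 2.9). Our contribution is the reduction of both statistics, through Lemma 1, to the single statement of Lemma 2.

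## 4. Conclusion

The testing theory of LZL follows from an entrywise bound on U-centering and one conditional limit lemma. Relative to the U-statistic approach, this removes the kernel of order four, its Hoeffding decomposition, and the separate bootstrap proof. Relative to the squared-norm approach, neither statistic has to be expanded into a norm with correction terms, and weak convergence is needed only in finite dimensions.

The proof uses nothing about $W$ beyond its being a centered linear function of $\mathcal Y$. It therefore applies unchanged to hypotheses that reduce several modes at once. We have not treated dependent observations, an $\alpha_k$ estimated from the same sample, or the dimension selection rule of LZL.

## Supplementary Material

Besides the strong law of large numbers, the only limit theorem we use is the Lindeberg–Feller theorem (van der Vaart, 1998, Proposition 2.27), in the following form. Let $u_1,u_2,\ldots$ be independent centered vectors in $\mathbb R^N$. Suppose $n^{-1}\sum_{i\le n}\operatorname{cov}(u_i)\to\Sigma$, and $n^{-1}\sum_{i\le n}\mathbb E(\|u_i\|^2\mathbf 1\{\|u_i\|>\varepsilon\sqrt n\})\to0$ for all $\varepsilon>0$. Then $n^{-1/2}\sum_{i\le n}u_i\xrightarrow{d}\mathrm{Normal}(0,\Sigma)$.

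The strong law extends to integrable elements $v_i$ of a separable Hilbert space. Indeed, it holds for the projection $P$ onto the first $N$ coordinates, and $n^{-1}\sum_i\|v_i-Pv_i\|\to\mathbb E\|v_1-Pv_1\|$, which is small for large $N$.

### A.1. Proof of Proposition 1

Give $\mathbb R^p\times\mathbb R$ the product of the standard normal law and $\sqrt{2\pi}$ times Lebesgue measure. In the corresponding $L^2$ space, let

$$
\psi_0(x)(u,t)=\mathbf 1\{t<u^{\mathrm T}x\}-\mathbf 1\{t<0\}.
$$

Integrating over $t$ and then over $u$ gives

$$
\|\psi_0(x)-\psi_0(x')\|^2=\sqrt{2\pi}\;\mathbb E_u|u^{\mathrm T}(x-x')|=2\|x-x'\|.
$$

In particular, $\|\psi_0(x)\|^2=2\|x\|$. Set $\psi=\psi_0-\mathbb E\psi_0(X)$. Then $\|\psi(x)\|^2\le4\|x\|+4\mathbb E\|X\|$, so (2.1) gives the moment bound. Finally,

$$
\|x-x'\|=\tfrac12\|\psi(x)\|^2+\tfrac12\|\psi(x')\|^2-\langle\psi(x),\psi(x')\rangle. \tag{A.1}
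$$

Double centering removes the first two terms and leaves the third unchanged. This proves (2.2). ∎

### A.2. Two lemmas

**Lemma 1.** *Let $v_1,v_2,\ldots$ be i.i.d. in a separable Hilbert space, with $\mathbb Ev_1=0$ and $\mathbb E\|v_1\|^2<\infty$. Let $c_{hl}=\|v_h-v_l\|^2/2$.*

(i) *For every symmetric array $d$, $\ \sum_{h\ne l}\tilde d_{hl}\tilde c_{hl}=-\sum_{h\ne l}\tilde d_{hl}\langle v_h,v_l\rangle$.*

(ii) *There are functions $\epsilon_n$ of $v_1,\ldots,v_n$, with $\epsilon_n\to0$ almost surely and $\epsilon_n=O_p(n^{-1/2})$, such that for all $h\ne l$,*

$$
|\tilde c_{hl}+\langle v_h,v_l\rangle|\le\epsilon_n(1+\|v_h\|)(1+\|v_l\|).
$$

*Proof.* Substitution in (3.1) shows that every U-centered array has zero row sums, and that arrays of the form $x_h+x_l$ are sent to zero. The array $c_{hl}+\langle v_h,v_l\rangle$ has that form. Hence $\tilde c$ is the U-centered version of $-\langle v_h,v_l\rangle$, that is,

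$$
\tilde c_{hl}+\langle v_h,v_l\rangle=t_h+t_l-\frac1{n-1}\sum_it_i,\qquad
t_h=\frac1{n-2}\Big\langle v_h,\sum_{l\ne h}v_l\Big\rangle .
$$

Multiplying by $\tilde d_{hl}$ and summing gives (i), because the rows and columns of $\tilde d$ sum to zero.

For (ii), note that $|t_h|\le\delta_n\|v_h\|$, where

$$
\delta_n=\frac{\|\sum_iv_i\|+(\sum_i\|v_i\|^2)^{1/2}}{n-2}.
$$

The strong law gives $\delta_n\to0$ almost surely, and $\mathbb E\delta_n\le2(n\mathbb E\|v_1\|^2)^{1/2}/(n-2)$. Take $\epsilon_n=\delta_n\{1+\sum_i\|v_i\|/(n-1)\}$. ∎

**Lemma 2.** *Let $(D_i,\zeta_i)$ be i.i.d., where $\zeta_i$ takes values in a Euclidean space and $\mathbb E(\zeta_i\mid D_i)=0$. Let $f_i=f(D_i)$ lie in a separable Hilbert space, and let $w_i=w(D_i)\ge\max(1,\|f_i\|)$ satisfy $\mathbb E(w_1^2\|\zeta_1\|^2)<\infty$. For each $n$, let $C_{hl}=C_{lh}$ and $\epsilon_n$ be functions of $D_1,\ldots,D_n$ such that*

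$$
|C_{hl}-\langle f_h,f_l\rangle|\le\epsilon_nw_hw_l\quad(h\ne l),\qquad\epsilon_n\to0\ \text{ almost surely}.
$$

*Put $s_i=f_i\otimes\zeta_i$, and let $\nu_j$ be the eigenvalues of the operator $\Gamma=\mathbb E\{\langle s_1,\cdot\rangle s_1\}$. Then, conditionally on almost every sequence $(D_1,D_2,\ldots)$,*

$$
Q_n=\frac1n\sum_{h\ne l}C_{hl}\langle\zeta_h,\zeta_l\rangle\xrightarrow{d}L=\sum_j\nu_j(G_j^2-1).
$$

*Proof.* Write $\mathbb E^*$ for expectation given $(D_1,D_2,\ldots)$. Under it, the $\zeta_i$ are independent and centered. For any integrable $F$, the variables $\mathbb E^*F(D_i,\zeta_i)$ are i.i.d., so

$$
\frac1n\sum_i\mathbb E^*F(D_i,\zeta_i)\to\mathbb EF(D_1,\zeta_1)\quad\text{almost surely}. \tag{A.2}
$$

Only countably many almost sure statements are used below, so one exceptional null set serves for all of them.

The operator $\Gamma$ is positive semi-definite with trace $\mathbb E\|s_1\|^2<\infty$. Take an orthonormal basis of its eigenvectors, with eigenvalues $\nu_j$. Let $u_i$ be the projection of $s_i$ onto the first $N$ of them, and put $\tau_N=\mathbb E\|s_1-u_1\|^2=\sum_{j>N}\nu_j$. Define

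$$
Q_{n,N}=\frac1n\sum_{h\ne l}\langle u_h,u_l\rangle=\Big\|\frac1{\sqrt n}\sum_iu_i\Big\|^2-\frac1n\sum_i\|u_i\|^2 .
$$

*The finite-dimensional part.* The $u_i$ are conditionally independent and centered. By (A.2), their average conditional covariance tends to $\operatorname{diag}(\nu_1,\ldots,\nu_N)$. Also by (A.2), the upper limit of their Lindeberg sum is at most $\mathbb E(\|u_1\|^2\mathbf 1\{\|u_1\|>c\})$ for every integer $c$, and hence is zero.

Next, $n^{-1}\sum_i\|u_i\|^2\to\sum_{j\le N}\nu_j$ with probability one. By Fubini's theorem, this also holds with conditional probability one for almost every $(D_i)$. Thus, conditionally,

$$
Q_{n,N}\xrightarrow{d}L_N=\sum_{j\le N}\nu_j(G_j^2-1). \tag{A.3}
$$

*The remainder.* We have $Q_n-Q_{n,N}=2n^{-1}\sum_{h<l}R_{hl}$, where

$$
R_{hl}=(C_{hl}-\langle f_h,f_l\rangle)\langle\zeta_h,\zeta_l\rangle+\langle s_h-u_h,\,s_l-u_l\rangle .
$$

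By the Cauchy–Schwarz inequality,

$$
|R_{hl}|\le\rho_h\rho_l,\qquad \rho_i^2=\epsilon_nw_i^2\|\zeta_i\|^2+\|s_i-u_i\|^2 .
$$

Given the $D_i$, each $R_{hl}$ is bilinear in $(\zeta_h,\zeta_l)$. Of two distinct pairs, one contains an index that is absent from the other. The $R_{hl}$ with $h<l$ are therefore conditionally orthogonal. Using (A.2) and $\epsilon_n\to0$,

$$
\mathbb E^*(Q_n-Q_{n,N})^2=\frac4{n^2}\sum_{h<l}\mathbb E^*R_{hl}^2\le2\Big(\frac1n\sum_i\mathbb E^*\rho_i^2\Big)^2\to2\tau_N^2. \tag{A.4}
$$

Finally, $\mathbb E(L-L_N)^2=2\sum_{j>N}\nu_j^2\le2\tau_N^2$. For every bounded 1-Lipschitz function $\varphi$, (A.3) and (A.4) now give

$$
\limsup_n|\mathbb E^*\varphi(Q_n)-\mathbb E\varphi(L)|\le2\sqrt2\,\tau_N .
$$

Letting $N\to\infty$ completes the proof. ∎

### A.3. Proofs of Theorems 2 and 3

Put $\xi_i=\psi_i\otimes W_i$, $U_{hl}=-\langle\psi_h,\psi_l\rangle$ and $V_{hl}=-\langle W_h,W_l\rangle$. By (2.2),

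$$
J(\mathcal Z_h,\mathcal Z_l)=U_{hl}V_{hl}=\langle\xi_h,\xi_l\rangle .
$$

Define $S\phi=\mathbb E\{\phi(\mathcal Z_1)\xi_1\}$ for square-integrable $\phi$. The integral operator with kernel $J$ is $S^*S$, while $\mathbb E\{\langle\xi_1,\cdot\rangle\xi_1\}=SS^*$. These two operators have the same nonzero eigenvalues, with multiplicities.

Apply Lemma 1 with $v_i=\psi_i$, for which $c=a$ by (2.2), and with $v_i=W_i$, for which $c=b$. Part (i) gives

$$
\sum_{h\ne l}\tilde a_{hl}\tilde b_{hl}=\sum_{h\ne l}\tilde a_{hl}V_{hl}=\sum_{h\ne l}U_{hl}\tilde b_{hl}, \tag{A.5}
$$

which proves (3.2). Part (ii) gives

$$
|\tilde a_{hl}-U_{hl}|\le\epsilon_n^a(1+\|\psi_h\|)(1+\|\psi_l\|),\qquad
|\tilde b_{hl}-V_{hl}|\le\epsilon_n^b(1+\|W_h\|)(1+\|W_l\|). \tag{A.6}
$$

Here $\epsilon_n^a$ depends only on the predictors. Let $\omega_i=(1+\|\psi_i\|)(1+\|W_i\|)$. By Proposition 1, $\mathbb E\omega_1^2<\infty$.

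**Proof of Theorem 2(i).** Use Lemma 2 with

$$
D_i=X_i,\quad\zeta_i=W_i,\quad f_i=\psi_i,\quad w_i=1+\|\psi_i\|,\quad C_{hl}=-\tilde a_{hl}.
$$

The centering assumption is $H_0$, and the bound on $C_{hl}$ is the first inequality in (A.6). We have $s_i=\xi_i$, and $T_n=nQ_n/(n-3)$ by (3.2). This proves the conditional statement. Dominated convergence gives the unconditional one. ∎

**Proof of Theorem 3.** Use Lemma 2 with

$$
D_i=\mathcal Z_i,\quad\zeta_i=\eta_i,\quad f_i=\xi_i,\quad w_i=\omega_i,\quad C_{hl}=\tilde a_{hl}\tilde b_{hl}.
$$

Expanding the product and using (A.6) gives

$$
|C_{hl}-\langle\xi_h,\xi_l\rangle|\le(\epsilon_n^a+\epsilon_n^b+\epsilon_n^a\epsilon_n^b)\,\omega_h\omega_l .
$$

Now $s_i=\eta_i\xi_i$. Since $\mathbb E\eta_1^2=1$, the operator $\Gamma$ is again $SS^*$. Finally, $T_n^*=nQ_n/(n-3)$. ∎

**Proof of Theorem 2(ii).** Let $\theta=\mathbb E\xi_1$, so that $K(\mathcal Z_i)=\langle\xi_i,\theta\rangle$. By (A.1) and $\mathbb EW=0$,

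$$
\operatorname{trace}(\alpha_k^{\mathrm T}M\alpha_k)=-\mathbb E\big(\langle W_1,W_2\rangle\|X_1-X_2\|\big)=\mathbb E\langle\xi_1,\xi_2\rangle=\|\theta\|^2 .
$$

By (A.5) and (A.6),

$$
\Big|\sum_{h\ne l}\langle\xi_h,\xi_l\rangle-(n-3)T_n\Big|
=\Big|\sum_{h\ne l}(\tilde a_{hl}-U_{hl})(\tilde b_{hl}-V_{hl})\Big|
\le\epsilon_n^a\epsilon_n^b\Big(\sum_i\omega_i\Big)^2=O_p(n).
$$

The diagonal sum $\sum_i\|\xi_i\|^2$ is also $O_p(n)$, and $\mathbb E\|\bar\xi-\theta\|^2=O(n^{-1})$. Hence

$$
n^{-1}T_n=\|\bar\xi\|^2+O_p(n^{-1})=\|\theta\|^2+\frac2n\sum_i\{K(\mathcal Z_i)-\|\theta\|^2\}+O_p(n^{-1}).
$$

The summands are i.i.d. with mean zero and variance $\sigma^2<\infty$, so the central limit theorem applies. ∎

### A.4. Proof of Theorem 1

Let

$$
\Theta=\mathbb E(\psi_1\otimes Y_1),\qquad \widehat\Theta=\frac1n\sum_i\psi_i\otimes Y_i-\bar\psi\otimes\bar Y .
$$

Insert (A.1) in the definitions of $M$ and $\widehat M$. The squared norms contribute nothing, because the responses are centered. Thus $M$ and $\widehat M$ are the Gram matrices of the rows of $\Theta$ and $\widehat\Theta$. With $\Delta=\|\widehat\Theta-\Theta\|$, it follows that

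$$
\|\widehat M-M\|\le2\|\Theta\|\Delta+\Delta^2 .
$$

Put $m_1^2=\mathbb E(\|\psi_1\|^2\|Y_1\|^2)$ and $m_2^2=\mathbb E\|\psi_1\|^2\,\mathbb E\|Y_1\|^2$. By (A.1), $m_1^2+m_2^2=2\kappa$. The Cauchy–Schwarz inequality gives

$$
\|\Theta\|\le\min(m_1,m_2)\le\sqrt\kappa,\qquad
\mathbb E\Delta\le\frac{m_1}{\sqrt n}+\frac{m_2}n\le2\sqrt{\kappa/n}.
$$

By Markov's inequality, with probability at least $1-1/t$ we have $\Delta\le2t\sqrt{\kappa/n}$, and then $\|\widehat M-M\|\le8t^2\kappa/\sqrt n$.

The last step is the standard eigenvector bound; compare Yu, Wang and Samworth (2015). Let $\vartheta\in[0,\pi/2]$ be the angle between $\widehat\gamma_j$ and $\gamma_j$. Expand $\widehat\gamma_j$ in the eigenvectors of $M$, and use Weyl's inequality $|\widehat\lambda_j-\lambda_j|\le\|\widehat M-M\|$, to obtain

$$
g_j\sin\vartheta\le\|(M-\lambda_jI)\widehat\gamma_j\|\le\|(M-\widehat M)\widehat\gamma_j\|+|\widehat\lambda_j-\lambda_j|\le2\|\widehat M-M\|.
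$$

Since $\|\widehat\gamma_j-\gamma_j\|\le\sqrt2\sin\vartheta$ and $16\sqrt2<23$, the result follows. ∎
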